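# Inapproximability of Containment for Exact SIR Markovian Processes on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a budget can be allocated, in polynomial time, to contain the exact stochastic susceptible-infected-removed (SIR) process on an undirected network of $n$ identical nodes. Fix any positive ranges for the rates and any continuous monotone cost that is $0$ for an unprotected node and $1$ for a fully protected one. For all $\varepsilon,a,b>0$ with $a+b<1$, it is NP-hard to distinguish networks in which a budget $\varepsilon n$ keeps the expected number of infections at most $n^\varepsilon$ from networks in which every allocation of a budget $bn$ leaves at least $an$. This holds with one initial infection and with degrees bounded by a constant that depends on the fixed data. Consequently, if nodes also carry a positive baseline cost, protecting everyone fully attains the best possible approximation ratio unless P = NP. For infection rates $\beta\in[1/n,1]$ with cost $1/\beta-1$ and unbounded degrees, containment remains intractable, unless NP ⊆ ZPP, even if the budget is multiplied and all infection rates are divided by $2^{\log^{1-\varepsilon}n}$.

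## I. Introduction

A basic question in the control of epidemics is how to divide limited preventive and corrective resources among the nodes of a contact network [2]. For mean-field models, natural versions of this question are geometric programs and can be solved to optimality [3], [4].

Ogura and Preciado [1] posed the question for the exact SIR Markov process, with or without isolation of infected nodes. They bounded the expected number of infections by a linear system and optimized the bound. The resulting allocation is safe but sub-optimal, and its distance from the optimum is not controlled. This leaves open whether a better bound, or a different algorithm, can come close to the exact optimum.

More is known when the intervention deletes nodes or edges. If every contact transmits, the problem is NP-hard but has constant-factor bicriteria approximations [5]. For random transmission, there are guarantees under assumptions on the network [6], [7], and an $(O(n^{2/3}),O(n^{2/3}))$ bicriteria approximation for edge deletion in general [7]. Imperfect vaccines are studied in [8]. We know of no earlier inapproximability result for the continuous problem of [1].

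The goal of this paper is to show that this problem admits no nontrivial worst-case guarantee on the cost. Theorem IV.4 treats identical nodes with fixed ranges and continuous monotone costs, as in the numerical example of [1]. On bounded-degree networks, it is NP-hard to tell whether 1% of the cost of full protection contains the epidemic or 99% still leaves an outbreak of linear size. This determines the optimal approximation ratio exactly (Corollary IV.5). Theorem V.2 treats wide ranges and unbounded degrees. It shows that an almost polynomial increase in the budget, combined with an almost polynomial reduction in transmissibility, does not suffice unless NP ⊆ ZPP.

The proofs have three ingredients. First, exponential recovery lets an undirected network of identical nodes imitate directed links. Second, nearly complete graphs made of induced matchings [9] let one epidemic test many source-destination pairs at once. Third, this test can be substituted into itself.

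Several underlying ideas are classical. Random infectious periods lead to directed percolation [10], [11]. Series-parallel amplification is due to Moore and Shannon [12], and fault tolerance through expanders to Alon and Chung [13]. Amplifying a hardness gap by substitution appears, for example, in [14].

Section II states the model, and Section III builds the first two ingredients. Sections IV and V treat fixed and wide ranges. Section VI applies the results to the parameters of [1].

### A. Mathematical Preliminaries

The letters $c,C$ denote positive constants that may change between occurrences. A *multicut instance* is a directed graph with pairs $(s_1,t_1),\dots,(s_k,t_k)$ of vertices. A *multicut* is a set of arcs meeting every path from $s_i$ to $t_i$, for every $i$. A matching is *induced* if no other edge joins two of its vertices. We use four published results.

**Lemma I.1** ([15]). For every square integer $s$, one can construct in polynomial time a graph on $s$ vertices, of degree at most $8$, in which every set $U$ with $|U|\le 3s/4$ has at least $c|U|$ neighbors outside $U$.

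Given $\zeta>0$, join the vertices of this graph that lie within a suitable constant distance. The result has bounded degree and has an edge between any two disjoint sets of at least $\zeta s$ vertices. We call it a *$\zeta$-expander*.

**Lemma I.2** ([16]). For every $\zeta>0$, it is NP-hard to distinguish $N$-vertex graphs having a vertex cover of size at most $3N/4$ from those in which every vertex cover has size at least $(1-\zeta)N$.

**Lemma I.3** ([17]). For every $\varepsilon>0$, minimum directed multicut on instances of size $N$ is hard to approximate within $2^{\Omega(\log^{1-\varepsilon}N)}$ unless NP ⊆ ZPP.

We may assume unit weights here, since rounding the weights and using parallel arcs loses only a constant factor.

**Lemma I.4** ([9, Theorem 2.6]). There are $\theta>0$ and an integer $B$ with the following property. For every sufficiently large power $L$ of $B$, one can construct in polynomial time a graph on $L$ vertices that misses at most $L^{2-3\theta}$ edges, together with a partition of its edges into at most $L^{3/2}$ induced matchings.

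## II. SIR Model over Complex Networks

### A. SIR Model with and without Isolation

The network is a simple undirected graph on $n$ nodes. One node, the *seed*, is initially infected. A susceptible node $i$ is infected at rate $\beta_i$ by each infected neighbor. It then stays infected for a time
$$Z_i=\min(X_i,\gamma_iY_i)$$
and is removed. Here $X_i$ is exponential with rate $\delta_i$, and all these variables are independent.

Without isolation, $Y_i=\infty$ and the parameter $\gamma_i$ is absent. With isolation, the $Y_i$ have a fixed phase-type distribution on $(0,\infty)$. This includes the Erlang isolation times used in [1].

An *allocation* chooses
$$\beta_i\in[\underline\beta,\bar\beta],\qquad \delta_i\in[\underline\delta,\bar\delta],\qquad \gamma_i\in[\underline\gamma,\bar\gamma]$$
at cost $\sum_i\big(f(\beta_i)+g(\delta_i)+h(\gamma_i)\big)$. The intervals lie in $(0,\infty)$, and some may be single points. Their endpoints and the phase-type parameters are rational. Let $\lambda$ be the expected number of nodes, other than the seed, that are ever infected.

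**Problem II.1** (Resource allocation [1]). Given a network, a seed, a budget $\bar C$ and a level $\bar\lambda$, find an allocation of cost at most $\bar C$ with $\lambda\le\bar\lambda$.

The formulation in [1] allows the intervals and costs to vary between nodes. We will not need this freedom.

### B. Live Arcs

For each ordered pair $(i,j)$ of adjacent nodes, let $E_{ij}$ be an independent exponential variable of mean one. Call the arc $i\to j$ *live* if $E_{ij}\le\beta_jZ_i$. The nodes ever infected are those reachable from the seed along live arcs. Families of arcs with different tails are independent.

Phase-type densities are bounded, so uniformly over allocations
$$cx\le\Pr(Z_i\le x)\le Cx\qquad(0\le x\le1).\tag{1}$$
The upper bound gives
$$E\big[e^{-x\min(Z_i,1)}\big]\le C/x\qquad(x>0).\tag{2}$$
Fix $z_0\in(0,1]$ such that $\Pr(Z_i\ge z_0)\ge1/2$ under every allocation. Call node $i$ *lasting* if $Z_i\ge z_0$.

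## III. One-Way Links and Multicut Tests

A *gadget* is a graph with an input node and an output node. It *conducts* if it contains a live path from input to output. It *leaks* if it contains a live path from output to input.

We place gadgets in series by identifying each output with the next input. Their conduction events are then independent, and so are their leak events.

The *layered gadget* $\langle w_1,\dots,w_s\rangle$ has layers of $1,w_1,\dots,w_s,1$ nodes, with consecutive layers completely joined. The two single nodes are its input and output.

**Lemma III.1.** Suppose that all infection rates lie in $[\sigma,\bar\beta]$, where $0<\sigma\le1$. Let $S$ be a set of neighbors of a node $u$, and condition on $Z_u$.

1. There is a live arc from $u$ to a lasting node of $S$, except with probability at most $\exp(-c\min(Z_u,1)\sum_{v\in S}\beta_v)$.
2. If all of $S$ is adjacent to another node $u'$, there is a live two-step path from $u$ to $u'$ through $S$, except with probability at most $\exp(-c\min(Z_u,1)\sigma^2|S|)$.

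*Proof.* Given $Z_u$, the nodes $v\in S$ give independent trials. The arc $u\to v$ is live and $v$ is lasting with probability at least $c\min(Z_u,1)\beta_v$. Given this, $v\to u'$ is live with probability at least $c\sigma$. ∎

**Proposition III.2.** For $\sigma\in(0,1]$ and $\eta\in(0,1/2)$, one can construct a gadget of size polynomial in $1/(\sigma\eta)$ with the following property. Whenever all infection rates lie in $[\sigma,\bar\beta]$, it conducts with probability at least $1-\eta$ and leaks with probability at most $\eta$.

We call this gadget a *diode*.

*Proof.* Place $u$ copies of $\langle w,j\rangle$ in series. By (1), the output of one copy has no live arc into its layer of $j$ nodes with probability at least
$$\Pr(Z\le1/j)\,e^{-\bar\beta}\ge c/j.$$
Hence the series leaks with probability at most $(1-c/j)^u$. This is at most $\eta$ for $u=\lceil Cj\log(1/\eta)\rceil$.

In the forward direction, the input of a copy reaches a lasting node of the first layer except with probability $C/(w\sigma)$, by Lemma III.1 and (2). That node reaches the output except with probability $e^{-c\sigma^2j}$. The series therefore fails to conduct with probability at most
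$$u\big(C/(w\sigma)+e^{-c\sigma^2j}\big).$$
Take $j=\lceil C\sigma^{-2}\log(1/(\sigma\eta))\rceil$ and then $w=\lceil Cu/(\sigma\eta)\rceil$. ∎

An epidemic does not record which source it came from, so it cannot tell a path from $s_i$ to $t_i$ from a path from $s_i$ to $t_j$. The next construction makes the unwanted connections coincide across many copies of the instance, while the wanted ones stay distinct.

**Proposition III.3.** Let $H$ be a multicut instance with $k$ pairs, and let $L\ge Ck^2$ be as in Lemma I.4. One can construct in polynomial time a directed graph $H^*$ consisting of $T$ disjoint copies of $H$, where $L^2/(4k)\le T\le L^2/k$, together with $L$ sources and $L$ sinks. Each copy has $k$ arcs from sources and $k$ arcs to sinks. After any deletion of arcs inside the copies, the following hold.

1. If a multicut is deleted from every copy, at most $2L^{2-3\theta}$ source-sink pairs are connected.
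2. Suppose that at least $\zeta T$ copies retain a connected pair $(s_i,t_i)$, and put $\rho=\zeta/(16k)$. Then at least $\rho L$ sources are each connected to at least $\rho L$ sinks. This remains true after discarding any set of at most $2\rho L$ sources and sinks.

*Proof.* Split the matchings of Lemma I.4 into induced matchings of exactly $k$ edges. At most $kL^{3/2}$ edges are left unused, so the number $T$ of these matchings satisfies the stated bounds.

Take one source and one sink for each vertex of that graph. For each matching $\{x_1y_1,\dots,x_ky_k\}$, take a copy of $H$. Add arcs from source $x_i$ to $s_i$ and from $t_i$ to sink $y_i$.

A path from a source to a sink uses exactly one copy. In case 1, it joins some $x_i$ to some $y_j$ with $i\ne j$. The matching is induced, so $x_iy_j$ is a missing edge. This proves the first claim.

In case 2, different copies connect different pairs $(x_i,y_i)$, because the matchings are edge-disjoint. This gives at least $4\rho L^2$ connected pairs, of which at least $2\rho L^2$ survive the discarding. Sources with fewer than $\rho L$ partners account for at most $\rho L^2$ of them. Hence there are at least $\rho L$ other sources. ∎

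We will attach each source and each sink to the rest of the network with probability about
$$q=L^{\theta-1}.$$
In case 1, the expected number of connected pairs with both ends attached is then at most $2L^{-\theta}$.

## IV. Resource Allocation with Fixed Ranges

In this section the intervals, the costs and the isolation law are fixed. A node is *fully protected* at $(\underline\beta,\bar\delta,\underline\gamma)$ and *unprotected* at the opposite corner.

**Assumption IV.1.** The functions $f,g,h$ are continuous, $f$ and $h$ are nonincreasing, and $g$ is nondecreasing. An unprotected node costs $0$, and a fully protected node costs $1$.

An arc $i\to j$ is live with probability $E[1-e^{-\beta_jZ_i}]$. This is a continuous function of $(\beta_j,\delta_i,\gamma_i)$, strictly monotone in each variable. Let $p\in(0,1)$ be its minimum, which is attained only at full protection. By compactness, for every $\zeta>0$ there is $\kappa>0$ such that
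$$f(\beta_j)+g(\delta_i)+h(\gamma_i)\le1-\zeta/4\quad\Longrightarrow\quad\Pr(i\to j\text{ is live})\ge(1+\kappa)p.\tag{3}$$

### A. Hubs and Strands

To keep degrees bounded, we build junctions from expanders. A *hub* is obtained from a graph of Lemma I.1 by replacing each vertex with a clique of $K$ nodes, called a *site*. One node of each site is its *leader*. Each leader is joined to all nodes of the neighboring sites.

A *strand* is a bounded-degree gadget running from one hub to another. Its input is joined to all nodes of a site of the first hub, and its output to all nodes of a site of the second. Different strand ends use different sites, and at most half of the sites of a hub are used. A hub with $x$ strand ends needs only $O(x)$ nodes.

We use the following terms.

- A site is *sound* if its leader reaches all nodes of the site, the neighboring leaders, and any attached strand end, using live arcs whose tails lie in the site.
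- A site is *good* if it lies in a component of sound sites containing more than half of the sites of its hub.
- A hub is *lit* if it has good sites and all their nodes are infected.
- A strand *works* if both of its end sites are good, it conducts, and the arc from its output to the leader of its end site is live.

One infected leader of a good site lights its hub. A working strand leaving a lit hub lights the next hub.

**Lemma IV.2.** For every $\zeta\in(0,1/4]$ there is $K$ such that the following hold under every allocation.

1. If a set $S$ of sites contains at most half of each hub, then $\Pr(\text{no site of }S\text{ is good})\le\zeta^{|S|}$.
2. If the conduction probabilities of a family of strands sum to $\mu$, then $\Pr(\text{none of them works})\le e^{-p\mu/2}$.

*Proof.* Sites are sound independently. By (1) and Lemma III.1, a site is unsound with probability at most $Cx+CKe^{-cxK}$ for any $x\le1$. Taking $x=K^{-1/2}$ makes this smaller than any prescribed $\xi>0$ when $K$ is large.

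For the first claim, independence lets us consider one hub, with $s$ sites, and a nonempty $S$. Suppose that no site of $S$ is good and fewer than half of them are unsound. Let $U$ be the union of the sound components meeting $S$. Then $|U|\ge|S|/2$, and each component has at most $s/2$ sites.

If $|U|>3s/4$, replace $U$ by a union of some of its components with total size between $s/4$ and $s/2$. In either case $|S|/2\le|U|\le3s/4$. Thus $U$ has at least $c|U|$ outside neighbors, all of them unsound.

There are at most $2^{|S|}2^{8u}\le2^{10u}$ possible sets $U$ of size $u$. Indeed, one can specify $U\cap S$ and then explore, recording for each site found which of its neighbors lie in $U$. The probability in the first claim is therefore at most
$$2^{|S|}\xi^{|S|/2}+\sum_{u\ge|S|/2}(2^{10}\xi^c)^u\le\zeta^{|S|}$$
for small enough $\xi$.

For the second claim, let $X$ count the strands of the family that conduct and have the required last arc. It is a sum of independent indicators, has mean at least $p\mu$, and is independent of the sites. Given these strands, each of them has an end site that is not good with probability at most $(2\zeta)^X\le2^{-X}$, by the first claim. Finally, $E[2^{-X}]\le e^{-p\mu/2}$. ∎

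From now on $G$ is a graph with $N$ vertices and at least one edge, and all networks have size $N^{O(1)}$. *With overwhelming probability* means with probability $1-N^{-\omega(1)}$, uniformly over allocations. By Lemma IV.2, a family of strands with $\mu\ge N$ contains a working strand with overwhelming probability. We apply this to polynomially many families, all determined by the allocation.

We use three kinds of strands.

- A *main strand* is a path of $\ell$ nodes, called *main nodes*. The length $\ell$ is chosen later.
- A *weak strand of strength $x\le1$* is a path whose conduction probability under full protection lies in $[px,x]$. Under full protection it leaks with the same probability. Under any allocation it conducts with probability at least $px$.
- A *diode strand* is a series of $s$ copies of the constant-size diode with $\sigma=\min(\underline\beta,1)$ and $\eta=1/4$.

A *valve* consists of $2^s$ parallel diode strands. Their conduction probabilities sum to at least $(3/2)^s$, and their leak probabilities sum to at most $2^{-s}$. Take $s=\lceil C\log(N/\eta)\rceil$. Then, under every allocation, the valve has a working strand with overwhelming probability and leaks with probability at most $\eta$.

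### B. Modules

A *module* is a network of hubs and strands with an input hub and an output hub. It is *open* if a chain of working strands leads from input to output. It is *crossed* if some chain of strands leads from input to output in which those traversed forward conduct and those traversed backward leak. Infection can pass forward through a module only if it is crossed.

A module is *$(y,\eta)$-blockable* if one can make its crossing probability at most $\eta$ by fully protecting its weak strands and at most a fraction $y$ of its main nodes. It is *$z$-resistant* if it is open with overwhelming probability whenever the average cost of its main nodes is at most $z$.

**Proposition IV.3.** Fix an integer $i\ge0$ and $\zeta\in(0,1/4]$, and let $\eta\in(0,1/2)$ satisfy $1/\eta\le N^{O(1)}$. Let $\ell=\lceil C\log N\rceil$ for any sufficiently large constant $C$. One can construct from $G$, in polynomial time, a module $\mathcal M_i(\eta)$ with these properties.

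1. If $G$ has a vertex cover of size at most $\tau N$, the module is $(\tau^i,\eta)$-blockable.
2. If every vertex cover of $G$ has size at least $(1-\zeta)N$, the module is $(1-\zeta)^{2i+1}$-resistant.
3. Its weak strands and valves do not depend on $\ell$.

*Proof.* We use induction on $i$.

*The base module.* Let $\mathcal M_0(\eta)$ consist of $M=\lfloor\eta p^{-(\ell-1)}\rfloor$ parallel main strands. Under full protection it is crossed with probability at most $\eta$.

Suppose that the average cost of its main nodes is at most $1-\zeta$. Call one minus a cost its *deficit*. At least $\zeta M/2$ strands have total deficit at least $\zeta\ell/2$.

On such a strand, assign to each forward arc the cost appearing in (3). The deficits of these arcs sum to at least $\zeta\ell/2-1$. For large $\ell$, at least $\zeta\ell/8$ of the arcs therefore have deficit at least $\zeta/4$. By (3), the conduction probabilities of the strands sum to at least
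$$\frac{\zeta M}{2}\,p^{\ell-1}(1+\kappa)^{\zeta\ell/8}\ge\frac{\zeta\eta}{4}(1+\kappa)^{\zeta\ell/8}\ge N.$$
Thus the module is $(1-\zeta)$-resistant.

*The construction for $i+1$.* Define a multicut instance $H$ as follows. Each vertex $u$ of $G$ gives a *vertex arc* $u^-\to u^+$. Each edge $uv$, oriented arbitrarily, gives an arc $u^+\to v^-$ and a pair $(u^-,v^+)$. Every path for this pair uses the vertex arcs of both $u$ and $v$. Hence a set of vertex arcs is a multicut exactly when it corresponds to a vertex cover.

Form $H^*$ with $L$ polynomial in $N/\eta$ and large enough that
$$2L^{-\theta}\le\eta/2,\qquad p\rho L^\theta\ge N.$$
Let $\eta'$ be $\eta$ divided by four times the number of arcs of $H^*$.

Replace every vertex of $H^*$ by a hub and every arc by a valve with leak probability at most $\eta'$. On each vertex arc, place a copy of $\mathcal M_i(\eta')$ in series with the valve. Join a new input hub to every source, and every sink to a new output hub, by weak strands of strength $q$. This is $\mathcal M_{i+1}(\eta)$. Its size is polynomial because $i$ is fixed, and property 3 is preserved.

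*Blockability.* In every copy of $H$, block the submodules of a vertex cover. Except with probability $\eta/2$, no valve leaks and no blocked submodule is crossed.

A crossing must then enter through a weak strand, follow undeleted arcs of $H^*$, and leave through a weak strand. By Proposition III.3, the probability that both weak strands of some connected pair conduct is at most $2L^{2-3\theta}q^2\le\eta/2$. The fraction of main nodes protected is at most $\tau^{i+1}$.

*Resistance.* Put $z=(1-\zeta)^{2i+1}$. Regard a vertex arc as deleted if the main nodes of its submodule have average cost above $z$.

Suppose that fewer than $\zeta T$ copies retain a connected pair. Then more than $(1-\zeta)T$ copies have at least $(1-\zeta)N$ deleted arcs each, so the overall average cost exceeds $(1-\zeta)^2z$.

Consequently, at average cost at most $(1-\zeta)^2z$, there are $\rho L$ sources each connected to $\rho L$ sinks. Any $\rho L$ of the new weak strands have conduction probabilities summing to at least $N$. Thus, with overwhelming probability:

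- one of these sources has a working weak strand;
- each of them has a partner sink with a working weak strand;
- all valves and undeleted submodules are open.

The module is then open. ∎

### C. The Main Theorem

**Theorem IV.4.** Fix the intervals, the costs and the isolation law, if any, subject to Assumption IV.1. Let $\varepsilon,a,b>0$ with $a+b<1$. There is a constant $\Delta$ such that, for networks of maximum degree at most $\Delta$ with one seed, it is NP-hard to distinguish the following cases.

- **Yes.** Fully protecting at most $\varepsilon n$ nodes, and leaving the rest unprotected, gives $\lambda\le n^\varepsilon$.
- **No.** Every allocation of cost at most $bn$ gives $\lambda\ge an$.

This holds even under the promise that fully protecting all nodes gives $\lambda\le n^\varepsilon$.

*Proof.* Assume $\varepsilon<1$. Choose $\nu\in(b,1-a)$ and an integer $D$ with $(3/4)^D\le\varepsilon/2$. Choose $\zeta\in(0,1/4)$ so small that, with $z=(1-\zeta)^{2D+1}$,
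$$\frac{b}{\nu z}<1-3\zeta,\qquad(1-\zeta)(1-2\zeta)(1-\nu)>a.\tag{4}$$
Let $G$ be an instance of Lemma I.2, let $d$ bound the degree of a $\zeta$-expander, and put $\eta=1/(8(d+1)^2)$.

*Construction.* A *cell* consists of a copy of $\mathcal M_D(\eta)$ and at most $d$ valves leaving its output hub, each with leak probability at most $\eta$.

Choose the constant in $\ell$ large. By property 3, and because hubs need only $O(1)$ nodes per strand end, the main nodes then form a fraction $1-o(1)$ of a cell. Now enlarge the input hub until the main nodes form a fraction $\nu+o(1)$ and the input hub a fraction $1-\nu+o(1)$.

Fix an even integer $t\ge4/\varepsilon$. Choose an integer $r\ge N^2$, polynomial in $N$, such that $m=r^t$ exceeds the size of a cell. Take $m^t$ cells, indexed by the vertices of a $\zeta$-expander. The valves of each cell lead to the input hubs of its neighbors.

Make the input hubs the leaves of a complete $m$-ary tree of hubs of depth $t$. Its edges are weak strands of strength $r/m$, directed away from the root. This adds $O(\log m)$ nodes per cell, a negligible fraction. The seed is a leader in the root hub. The network has bounded degree and size $N^{O(1)}$.

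*The Yes case.* Block every cell and fully protect the weak strands of the tree. This protects at most $((3/4)^D+o(1))n\le\varepsilon n$ nodes.

Call the tree hubs and the output hubs of cells *top hubs*. For top hubs $x,y$ joined by a tree strand, a valve or a module, let $P_{xy}$ be the probability that this connection is crossed from $x$ to $y$. Different connections are independent.

Give a tree hub at height $i$ the weight $W=(4r)^i$, so that input hubs have weight $1$. Give output hubs the weight $2(d+1)$. We claim that
$$\sum_yP_{xy}W(y)\le W(x)/2.\tag{5}$$
From a tree hub, the step toward the root contributes at most $(4r^2/m)W(x)\le W(x)/4$. The steps to its children contribute at most $W(x)/4$. An input hub has no children, and its steps to output hubs contribute at most $2(d+1)^2\eta=1/4$. An output hub has at most $d+1$ neighbors, all of weight $1$. This proves (5).

Summing over simple paths and applying (5), we find that the expected number of top hubs containing an infected node is at most $2(4r)^t=O(m)$. Every infected node lies in such a hub or in a connection attached to it. Each top hub and its connections contain $O(m^2)$ nodes. Since $n\ge m^t$, we get $\lambda=O(m^3)\le n^\varepsilon$ for large $N$.

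The same argument with the cover consisting of all vertices of $G$, together with monotonicity, proves the promise.

*The No case.* Consider an allocation of cost at most $bn$. Call a cell *cheap* if its main nodes have average cost at most $z$. By (4), at least a fraction $3\zeta$ of the cells are cheap.

The cheap cells have a connected component $U$, in the expander, containing at least a fraction $\zeta$ of all cells. Otherwise their components could be split into two groups of at least that size with no edge between them. By expansion again, all but a fraction $\zeta$ of the cells lie in $U$ or are adjacent to it.

Call a tree hub at depth $i$ *rich* if at least a fraction $\zeta(1-i/(2t))$ of its leaves belong to $U$. The root is rich, and a rich leaf belongs to $U$. Every rich inner hub has at least $\zeta m/(2t)$ rich children. The conduction probabilities of the strands to these children sum to at least $\zeta pr/(2t)\ge N$.

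With overwhelming probability, therefore, a chain of working strands joins the root to $U$, and all valves and the modules of all cheap cells are open. If the seed's site is also good, every input hub in or adjacent to $U$ is lit.

Each node of these hubs is thus infected with probability at least $1-2\zeta-o(1)$, by Lemma IV.2. The second inequality in (4) gives $\lambda\ge an$ for large $N$. ∎

The theorem determines the approximability of the minimum-cost version of Problem II.1.

**Corollary IV.5.** Under Assumption IV.1, add a fixed baseline cost $c_0>0$ to every node. Consider minimizing the cost subject to $\lambda\le\bar\lambda$, on feasible instances. Fully protecting every node achieves the ratio $(1+c_0)/c_0$. Unless P = NP, no polynomial-time algorithm achieves a smaller constant ratio.

*Proof.* Full protection is feasible by monotonicity. It costs $(1+c_0)n$, and the optimum is at least $c_0n$.

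For the lower bound, use Theorem IV.4 with $\bar\lambda=n^\varepsilon$. All these instances are feasible. The optimum is at most $(c_0+\varepsilon)n$ in the Yes case and at least $(c_0+b)n$ in the No case. Take $\varepsilon$ close to $0$ and $b$ close to $1$. ∎

## V. Resource Allocation with Wide Ranges

The reduction above exploits the margin between full and almost full protection. One might hope to avoid such hardness by making the pathogen less transmissible for the algorithm than for the optimum. This section shows that even a very large advantage of this kind is not enough.

We consider the Markov process without isolation, with
$$\delta_i=1,\qquad\beta_i\in[1/n,1],\qquad f(\beta)=1/\beta-1,\tag{6}$$
and no other costs. Write $\lambda(\beta/A)$ for the value of $\lambda$ after all infection rates are divided by $A$.

An arc into a node of rate $\beta$ is live with probability at most $\beta$. If a total cost $x$ is spent on a set $S$ of nodes, the Cauchy–Schwarz inequality gives
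$$\sum_{i\in S}\beta_i\ge\frac{|S|^2}{|S|+x}.\tag{7}$$

**Proposition V.1.** For every $\varepsilon\in(0,1)$ there is an integer $C_\varepsilon$ such that the following holds for large $N$. Let $H$ be a multicut instance with at most $N$ vertices, arcs and pairs, and let $v,A\in\{1,\dots,N\}$. One can construct in polynomial time an instance of (6), with $n=N^{C_\varepsilon}$ nodes and a budget $\bar C$, with these properties.

1. If $H$ has a multicut of size at most $v$, some allocation of cost at most $\bar C$ gives $\lambda\le n^\varepsilon$.
2. From any allocation of cost at most $A\bar C$ with $\lambda(\beta/A)<(1-\varepsilon)n$, one can compute in polynomial time a multicut of size $O(A^2v\log^3N)$.

*Proof.* Form $H^*$ with $L=N^{O(1)}$ and $L^\theta\ge N^{16}$. With $C$ a large absolute constant, set
$$\eta=L^{-3},\quad R=\lceil\log_2n\rceil,\quad s=\lceil C\log N\rceil,\quad j=\lceil CA\log N\rceil,\quad J=\big\lceil\sqrt{Lq/k}\,\big\rceil,$$
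$$\bar C=36RTsj^2v,\qquad\sigma=\frac1{A(1+A\bar C)},\qquad w=\Big\lceil\frac{C}{\sigma^2\eta}\Big\rceil.$$
Note that $L/k\le J^2/q\le4L/k$.

*Construction.* A *strip* is the gadget $\langle w,j,\dots,j,w\rangle$ with $s$ narrow layers of width $j$. A *link* is the gadget $\langle J,w\rangle$.

To build a *tester*, make each vertex of $H^*$ a node and replace each arc by a diode with parameters $\sigma,\eta$. On each arc inside a copy of $H$, place a strip in series with the diode. Join a new input to every source, and every sink to a new output, by links.

Place $R$ testers in series, and let the first input be the seed. They have $N^{O(1)}$ nodes, with an exponent independent of $\varepsilon$, and contain $o(1/\eta)$ diodes and strips. Choose $C_\varepsilon$ so that they have at most $n^\varepsilon-1$ nodes and $n\sigma^2\to\infty$. Complete the network to $n$ nodes with a clique containing the last output.

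*Proof of 1.* In the strips of a multicut, in every copy of $H$, set $\beta=1/(4j)$ on the narrow layers. This costs at most $4sj^2$ per strip.

Conduction through such a strip requires a live simple path of $s-1$ arcs within the narrow layers, starting in the first one. Its probability is at most
$$j(2j)^{s-1}(4j)^{-(s-1)}=j2^{1-s}\le\eta.$$

On the first layer of each link, set $\beta=q/J$. The link then conducts with probability at most $q$. The $2L$ links of a tester cost at most $2LJ^2/q\le32T$. Leave all other rates equal to $1$. The total cost is at most $\bar C$, and all rates are at least $1/n$ if $C_\varepsilon$ is large.

By Proposition III.3, a tester conducts with probability at most $2L^{-\theta}+o(1)\le1/2$. The clique is therefore reached with probability at most $1/n$, and $\lambda\le n^\varepsilon$.

*Proof of 2.* Take an allocation of cost at most $A\bar C$ and divide its rates by $A$. All rates are then at least $\sigma$. Call a strip, and its arc, *hit* if more than $j$ is spent on its narrow layers.

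In a strip that is not hit, the rates in each narrow layer sum to at least $j/(2A)$, by (7). Applying Lemma III.1 layer by layer shows that the strip conducts with probability $1-O(\eta)$. Hence, with probability $1-o(1)$, all diodes and all strips that are not hit conduct.

Suppose, for a contradiction, that in every tester at least half of the copies retain a connected pair after the hit arcs are deleted. We apply Proposition III.3 with $\rho=1/(32k)$.

For large $N$ we have $A\bar C\le N^7L^2/k$. In a given tester, discard each source or sink whose link has more than $N^{10}L/k$ spent on its first layer. At most $L/N^3\le2\rho L$ are discarded. By (7), the divided rates in the first layer of each remaining link sum to at least $q/N^{12}$.

The input of the tester has an infectious period of at least $1/N$, except with probability $1/N$. Given such a period, the remaining links to sources conduct independently, each with probability at least $cq/N^{13}$, by Lemma III.1. The remaining links from sinks also conduct independently and satisfy the same bound.

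Any $\rho L$ remaining links of either kind thus have conduction probabilities summing to at least $cL^\theta/N^{14}\ge cN^2$. By Proposition III.3, except with probability $O(1/N)$, both links of some connected source-sink pair conduct.

Since $R=O(\log N)$, all testers conduct with probability $1-o(1)$. Each clique node is reached from the last output with probability $1-O(1/(n\sigma^2))$, by Lemma III.1 and (2). Hence $\lambda(\beta/A)=(1-o(1))n$, a contradiction.

So in some tester the hit arcs form a multicut in more than $T/2$ copies. There are at most $A\bar C/j$ hit arcs in total. One of these multicuts therefore has size at most
$$\frac{2A\bar C}{jT}=72ARsjv=O(A^2v\log^3N).$$
It can be found by inspecting all copies. ∎

**Theorem V.2.** Fix $\varepsilon\in(0,1)$ and let $\alpha(n)=2^{\log^{1-\varepsilon}n}$. Unless NP ⊆ ZPP, no polynomial-time algorithm has the following guarantee for (6) on all networks. Whenever the budget $\bar C$ permits $\lambda\le n^\varepsilon$, the algorithm returns an allocation with
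$$\text{cost}\le\alpha(n)\bar C\qquad\text{and}\qquad\lambda(\beta/\alpha(n))<(1-\varepsilon)n.$$

*Proof.* Given $H$, put $A=\lceil\alpha(N^{C_\varepsilon})\rceil$, which is at most $N$ for large $N$. Run the algorithm on the instance of Proposition V.1 for each $v=1,\dots,N$, and keep the smallest multicut obtained. By monotonicity, its guarantee also holds with $A$ in place of $\alpha(n)$. The resulting approximation ratio is
$$O(A^2\log^3N)=2^{O(\log^{1-\varepsilon}N)}.$$
This contradicts Lemma I.3 applied with $\varepsilon/2$. ∎

## VI. Examples

The first numerical example of [1] uses $\beta\in[0.00266,0.0133]$ and $\delta\in[0.05,0.1]$. Its costs are affine in $1/\beta$ and in $\delta$, and its budget is half the cost of full protection. After scaling, these costs satisfy Assumption IV.1.

For these parameters, Theorem IV.4 shows that the following two kinds of large networks are NP-hard to distinguish. In the first, protecting 1% of the nodes gives $\lambda\le n^{0.01}$. In the second, every allocation of half the full cost leaves at least 49% of the population infected in expectation.

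If $\delta$ is fixed and the cost is the monomial $1/\beta$, Corollary IV.5 gives the optimal ratio $\bar\beta/\underline\beta=5$, unless P = NP.

The hardness also holds for constant target levels. Attach a new seed to the old one through a path whose conduction probability under full protection lies in $[pn^{-2\varepsilon},n^{-2\varepsilon}]$. This adds $O(\log n)$ nodes, which a slight change in the constants absorbs. With the path protected, the Yes case has $\lambda\le p/(1-p)+o(1)$. The No case has $\lambda=\Omega(n^{1-2\varepsilon})$.

Finally, the Yes allocation uses only full protection and no protection. Theorem IV.4 therefore also applies to choosing who receives a vaccine that multiplies susceptibility by a fixed rational factor in $(0,1)$.

## VII. Conclusion

We have shown that the sub-optimality of the allocations in [1] cannot be removed in the worst case. For identical nodes with fixed ranges and continuous monotone costs, no polynomial-time algorithm improves on the approximation ratio of protecting everyone unless P = NP. In the wide-range setting (6), the problem stays hard under almost polynomial changes in both the budget and the transmissibility unless NP ⊆ ZPP.

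These are worst-case results, and the degree bound in Theorem IV.4 is a large constant. They do not show that geometric programming performs poorly on observed contact networks. They show that a guarantee of near-optimality must use more about the network than sparsity and homogeneity of its nodes.

## References

[1] M. Ogura and V. M. Preciado, "Efficient containment of exact SIR Markovian processes on networks," arXiv:1603.04499, 2016.

[2] C. Nowzari, V. M. Preciado, and G. J. Pappas, "Analysis and control of epidemics: A survey of spreading processes on complex networks," *IEEE Control Syst. Mag.*, vol. 36, 2016.

[3] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[4] A. R. Hota, J. Godbole, and P. E. Paré, "A closed-loop framework for inference, prediction and control of SIR epidemics on networks," arXiv:2006.16185, 2020.

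[5] A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina, "Unbalanced graph cuts," in *Proc. ESA*, 2005.

[6] Y. Yi, L. Shan, P. E. Paré, and K. H. Johansson, "Edge deletion algorithms for minimizing spread in SIR epidemic models," arXiv:2011.11087, 2020.

[7] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti, "Controlling epidemic spread using probabilistic diffusion models on networks," in *Proc. AISTATS*, 2022.

[8] D. Q. Chen, A. Li, G. Li, M. Marathe, A. Srinivasan, A. Vullikanti, and J. Wu, "Preventing epidemic spread using leaky vaccines," in *Proc. IEEE ICHI*, 2026.

[9] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. STOC*, 2012; arXiv:1111.0253.

[10] K. Kuulasmaa, "The spatial general epidemic and locally dependent random graphs," *J. Appl. Probab.*, vol. 19, 1982.

[11] E. Kenah and J. M. Robins, "Second look at the spread of epidemics on networks," *Phys. Rev. E*, vol. 76, 2007.

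[12] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[13] N. Alon and F. R. K. Chung, "Explicit construction of linear sized tolerant networks," *Discrete Math.*, vol. 72, 1988.

[14] D. Karger, R. Motwani, and G. D. S. Ramkumar, "On approximating the longest path in a graph," *Algorithmica*, vol. 18, 1997.

[15] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Syst. Sci.*, vol. 22, 1981.

[16] S. Khot, D. Minzer, and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Ann. of Math.*, vol. 198, 2023.

[17] J. Chuzhoy and S. Khanna, "Polynomial flow-cut gaps and hardness of directed cut problems," *J. ACM*, vol. 56, 2009.
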